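# Perfect Privacy without Cryptography in Multi-agent Scheduling and Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for distributed constraint satisfaction usually obtain strong privacy from cryptography or an honest majority, and still leak whatever the solution reveals. We ask when agents can do without both and leak nothing about the problem. An algorithm is *perfectly private* if the distribution of everything a coalition sees, including timing and its part of the solution, is determined by what its members knew at the start.

We consider synchronous networks of unknown size, with a public bound $\Delta$ on the number of shared constraints per agent, and algorithms that are correct with probability one. We show that meetings of $k$ participants, constrained only so that nobody attends two at once, can be scheduled with perfect privacy in $O_k(\Delta^k)$ time slots. Privacy holds against coalitions of any size and computing power, even if they deviate from the algorithm. We prove that $\Delta^k$ slots are necessary. For graph coloring, we show that the least number of colors compatible with perfect privacy is $2^{\Delta+O(\log\Delta)}$, and at least $2^\Delta$. Finally, every problem on bounded-degree graphs that has a local greedy rule, such as $(\Delta+1)$-coloring, can be solved so that honest but curious coalitions learn nothing about the problem beyond a constant distance.

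## 1. Introduction

Agents who solve a *Distributed Constraint Satisfaction Problem* (DisCSP) may wish to hide who takes part, who shares a constraint with whom, what the constraints say, and which decisions are made. Léauté and Faltings (2013) study these four goals under the names of *agent*, *topology*, *constraint* and *decision privacy*. Their strongest algorithm achieves three of them, using public-key encryption and assuming that agents do not collude. None of their algorithms achieves full topology privacy. They also set aside *semi-private information*, which is what an agent can infer from its own part of the solution.

This paper asks what is possible when all of these concessions are withdrawn. There is no cryptography, no limit on collusion and no public bound on the number of agents, and inferences from the solution count as leaks. Two of their benchmark problems remain solvable under these conditions if the domains are large enough, and we determine how large.

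### 1.1 Motivating Examples

In *meeting scheduling*, the participants of each meeting must agree on a time slot, and no agent may have two meetings in one slot. The natural algorithm proposes random slots and retries after a clash. It leaks at once, because a refusal tells the proposer that her partner has another meeting. In *graph coloring*, neighbors must choose different colors, and a retry similarly betrays the existence of another neighbor.

Such leaks look unavoidable. With a fixed number of colors, even paths cannot be colored in a bounded number of rounds (Linial, 1992; Naor, 1991). An agent's decision must therefore sometimes be influenced by agents arbitrarily far away. We show that this influence need not carry any information about the network.

### 1.2 The Price of Perfect Privacy

The following results concern synchronous algorithms that are correct with probability one. They use no trusted setup, and $k$ and $\Delta$ are public.

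1. **Scheduling.** Meetings of $k$ participants, without further availability constraints, can be scheduled with perfect privacy in $64^{k(k-1)}\Delta^k$ slots. For fixed $k$, each meeting takes $O(1)$ rounds and $O(1+\log\Delta)$ bits in expectation. Privacy survives arbitrary deviations by the coalition (Theorems 1 and 2).
2. **Optimality.** Every perfectly private scheduling algorithm needs at least $\Delta^k$ slots (Theorem 5). Without privacy, $k(\Delta-1)+1$ suffice.
3. **Coloring.** Perfectly private coloring is possible with $\lceil\Delta2^\Delta\ln(8192\Delta^2)\rceil$ colors, and impossible with fewer than $2^\Delta$ (Theorems 4 and 6).
4. **Other problems on graphs.** Every problem with a local greedy rule can be solved so that honest but curious coalitions learn nothing beyond a constant distance (Theorem 7). For problem classes closed under deleting shared constraints, such a rule is necessary for perfect privacy (Theorem 8).

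Section 2 defines the model and reviews previous work. Sections 3 and 4 present the algorithms, Section 5 proves the lower bounds, and Section 6 treats general problems. Appendix A constructs the device that takes the place of encryption.

## 2. Preliminaries

We first describe the problems and the model of computation (Section 2.1), and then turn to privacy (Section 2.2). Throughout, $[m]=\{1,\dots,m\}$.

### 2.1 Distributed Constraint Satisfaction

We call a constraint shared by several agents a *link*. The integers $k\ge2$ and $\Delta\ge1$ are public.

**Definition 1 (Network).** A *network* $G$ consists of finitely many agents, named by distinct natural numbers, and finitely many links. A link $e$ has a label and an ordered list $(e_1,\dots,e_k)$ of distinct *participants*. Agent $e_\alpha$ has *position* $\alpha$ in $e$. Each agent participates in at most $\Delta$ links. The *initial knowledge* of an agent consists of its name, its own links, and its private input if it has one.

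In a general DisCSP, a label describes a shared constraint, and a private input describes an agent's own constraints. Our two main problems have no private inputs, so the secret is the network itself. We often identify a network with its set of links.

**Definition 2 (Scheduling and coloring).** In *scheduling with $q$ slots*, each agent outputs a slot in $[q]$ for each of its links. The participants of a link must agree, and the links of each agent must get distinct slots. In *coloring with $q$ colors*, $k=2$ and the network is a simple graph. Each agent outputs a color in $[q]$, and neighbors must differ.

Algorithms run in synchronous rounds. In each round, an agent may send a finite message on each of its links to each other participant, over a private channel. Agents have independent private randomness. An algorithm *solves* a problem if, in every network, all agents halt with correct outputs with probability one. The *transcript* of a link lists the messages sent on it, with their senders, recipients and rounds.

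### 2.2 Privacy in DisCSPs

#### 2.2.1 Privacy Definitions

A *coalition* is any set of agents. Its *view* consists of its members' initial knowledge, their random choices, and all messages they send or receive, with round numbers. The view determines the members' outputs and halting times.

**Definition 3 (Privacy radius).** An algorithm has *privacy radius* $r$ if, for every coalition $S$, the distribution of the view of $S$ is determined by the initial knowledge of the agents within distance $r$ of $S$. It is *perfectly private* if it has privacy radius $0$.

This definition concerns *honest but curious* coalitions, which follow the algorithm. Our lower bounds assume no more than this.

Under perfect privacy, a coalition has the same beliefs about the network after the run as before it. Agent, topology and constraint privacy therefore hold in full, with no exception for semi-private information. An agent cannot even tell whether it lies on a cycle. Decision privacy is a separate matter, treated in Section 3.3.3.

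Fixed private availability constraints are incompatible with perfect privacy. If an agent might secretly be unavailable in slot $c$, then its partners must never see $c$ chosen, even when it is available. Section 6 handles such constraints with a positive radius.

#### 2.2.2 Previous Work on Privacy

**Secure computation.** Tassa, Grinshpoun and Yanai (2019) solve constraint optimization problems privately against coalitions, assuming an honest majority. *Topology-hiding computation* (Moran, Orlov, & Richelson, 2015) is possible on all graphs under number-theoretic assumptions, given a public bound on the number of parties (Akavia, LaVigne, & Moran, 2020). For some graph classes, even topology-hiding broadcast against one curious party requires computational assumptions (Ball, Boyle, Cohen, Malkin, & Moran, 2019). These methods cover far more problems than ours, but do not limit what the output reveals.

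**Unconditional security.** Parter and Yogev (2019) protect inputs and outputs against a single curious node in 2-connected networks, without hiding the topology. Barenboim and Levin (2020) hide decisions by computing several valid colors for each node and letting it choose among them. We borrow that idea in Section 3.3.3.

**Finitely dependent colorings.** Holroyd and Liggett (2016) constructed random colorings of the path in which distant parts are exactly independent, and noted their relevance to privacy. Timár (2024) and Akbari et al. (2025) extended them to bounded-degree graphs, and the latter to all locally checkable problems solvable in $O(\log^*n)$ rounds. Holroyd, Hutchcroft and Levy (2020) generate such colorings of the path by inspecting a random neighborhood whose radius has exponential tails.

This is the closest earlier work. Its guarantees concern the colors, however, and not the information gathered while computing them. With quantum links and a known network size, Flin, Li and Suomela (2026) solve the $O(\log^*n)$ problems in a constant number of rounds with high probability. We know of no earlier classical algorithm without cryptography that colors all paths with a bounded number of colors and a bounded privacy radius.

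## 3. Token-Schedule: Perfect Privacy for Meeting Scheduling

The algorithm first gives each link a random signature, which separates most pairs of links. It resolves the remaining clashes by passing random strings called *tokens*.

### 3.1 Avoiding a Clash without Passing on Information

Every token has a *shade*. We need to draw a child token from a parent token so that their shades always differ, while a grandchild is exactly independent of its grandparent.

No single finite transition matrix $K$ can do this. If $K^2$ has rank one, then $K$ has trace $1$, so some token can be its own child. This is Schramm's obstruction (see Holroyd & Liggett, 2016). Holroyd, Hutchcroft and Levy (2020) discuss the related question for chains on infinite spaces. We avoid the obstruction by giving tokens *levels*, and letting them grow with the level.

**Lemma 1 (Tokens).** *Let $X_t=\{0,1\}^{4t+7}$ for $t\ge1$, and let the shade of a token be its first six bits. There are functions $p_{s,t}:X_s\times X_t\to[0,2(s+1)]$ for $1\le s<t$, computable in time polynomial in $t$, with the following properties. All averages are uniform.*

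1. *$\mathbb E_y\,p_{s,t}(x,y)=1$ for every $x$, and $\mathbb E_x\,p_{s,t}(x,y)=1$ for every $y$.*
2. *$p_{s,t}(x,y)=0$ whenever $x$ and $y$ have the same shade.*
3. *$\mathbb E_y\,p_{r,s}(x,y)\,p_{s,t}(y,z)=1$ for all $r<s<t$, $x\in X_r$ and $z\in X_t$.*

The proof is in Appendix A. To draw a level-$t$ *child* of $x\in X_s$ means to choose $y\in X_t$ with probability $p_{s,t}(x,y)/|X_t|$. Rejection sampling does this in expected time polynomial in $t$.

### 3.2 Overview of the Algorithm

Each participant gives a link a port number, and these numbers form the link's signature. Labeling edges by their ports is a standard step in distributed coloring (Kuhn, 2009). Random ports are also used by Timár (2024) and Akbari et al. (2025).

Links are then closed in random stages. When a link $e$ closes, it receives a token $y_e^{\beta\alpha}$ for each ordered pair of distinct positions $\beta,\alpha$. Participant $e_\beta$ writes this token, and only $e_\alpha$ may later use it as a parent.

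**Algorithm 1: Token-Schedule, for agent $u$**

1. Choose a uniformly random injection $\mathrm{port}_u$ from the links of $u$ to $[\Delta]$. Send $\mathrm{port}_u(e)$ to the other participants of each link $e$. Set
$$\mathrm{sig}(e)=(\mathrm{port}_{e_1}(e),\dots,\mathrm{port}_{e_k}(e)).$$
All links are initially open.
2. For stages $t=1,2,\dots$, while $u$ has an open link:
   - **(a)** Draw $\gamma_{u,t}$ uniformly from $[k]$. On each open link, announce *ready* if $u$ has position $\gamma_{u,t}$ in it, and *not ready* otherwise.
   - **(b)** Close every open link on which all $k$ participants were ready, and give it *level* $t$.
   - **(c)** For each link $e$ just closed, let $\beta$ be the position of $u$ in $e$. For each $\alpha\ne\beta$, draw $y_e^{\beta\alpha}\in X_t$ and send it to the other participants. If $u$ has a closed link $e'$ with $\mathrm{sig}(e')=\mathrm{sig}(e)$ in which it has position $\alpha$, draw this token as a child of $y_{e'}^{\beta\alpha}$. Otherwise draw it uniformly.
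3. For each link $e$, output as its slot the signature $\mathrm{sig}(e)$ together with the shades of all tokens $y_e^{\beta\alpha}$, in a fixed order.

An agent replaces a missing or malformed message by a default message of the right form. Two observations hold for every agent $u$ that follows the algorithm, whatever the others do.

**(O1)** At most one link of $u$ has a given signature and gives $u$ a given position $\alpha$. Indeed, entry $\alpha$ of the signature is the port that $u$ assigned to the link.

**(O2)** Links in which $u$ has different positions have different levels, since $u$ is ready for only one position per stage.

Hence the link $e'$ in step 2(c) is unique and has level below $t$, so that step is well defined. Moreover, every token has at most one parent and at most one child, and these lie on other links.

### 3.3 Algorithm Properties

We first analyze correctness and cost, and then privacy.

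#### 3.3.1 Completeness and Complexity

**Theorem 1.** *Token-Schedule solves scheduling with $64^{k(k-1)}\Delta^k$ slots. For fixed $k$, each link is in use for $O(1)$ rounds and carries $O(1+\log\Delta)$ bits in expectation. With $m$ links, all agents halt within $1+2\lceil k^k\ln(m/\delta)\rceil$ rounds with probability at least $1-\delta$.*

*Proof.* There are $\Delta^k$ signatures, and each link has $k(k-1)$ tokens with $64$ possible shades each. All participants of a link compute the same slot.

Let $e$ and $e'$ be distinct links of $u$ with the same signature. By (O1), $u$ has different positions in them, say $\beta$ in $e$ and $\alpha$ in $e'$. By (O2), we may assume that $e'$ closes first. Then $y_e^{\beta\alpha}$ is a child of $y_{e'}^{\beta\alpha}$. Their shades differ by Lemma 1(2), so the two slots differ.

An open link closes in each stage with probability $k^{-k}$, so its level is geometric with mean $k^k$. A stage takes two rounds. On a link of level $t$, each participant sends $\lceil\log_2\Delta\rceil+t+(k-1)(4t+7)$ bits to each other participant. The last claim follows from a union bound. ∎

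#### 3.3.2 Full Agent, Topology and Constraint Privacy

**Theorem 2.** *Let a coalition $S$ follow an arbitrary strategy, while all other agents follow Token-Schedule. The view of $S$ has the same distribution in $G$ as in the network obtained by deleting every link with no participant in $S$. In particular, Token-Schedule is perfectly private.*

*Proof.* Let $e$ be a link with no participant in $S$. We show that deleting $e$ does not change the joint distribution of the randomness of $S$ and the transcripts of all other links. The theorem follows by deleting such links one at a time. It suffices to consider the first $T$ stages, for arbitrary $T$.

Condition on the randomness of $S$. Condition also on the ports and all the draws $\gamma_{u,t}$ of the agents outside $S$, which we may regard as made in advance. A restriction of a uniform injection is uniform, so we can use the same values in $G$ and in $G-e$.

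The conditioning determines everything on $e$ except its tokens, including its level $t$. If $t>T$, then $e$ has no effect on the other links during the first $T$ stages. So assume that $t\le T$.

Fix transcripts $\xi$ for the other links. The probability in $G$ of $\xi$, together with given tokens on $e$, is a product of the following factors.

- There is one factor for each token written by an agent outside $S$. For a token $y$ of level $j$, it is $1/|X_j|$ if $y$ has no parent. It is $p_{i,j}(x,y)/|X_j|$ if $y$ has a parent $x$ of level $i$.
- There is an indicator that all remaining messages in $\xi$ are those prescribed by the conditioned randomness and the earlier messages in $\xi$. It does not involve $e$, and it is the same in $G-e$.

Which token is the parent of which does not depend on the values of the tokens on $e$. A token $y$ on $e$ occurs only in its own factor and in that of its child, if it has one within $T$ stages. No factor contains two tokens on $e$. We can therefore sum over these tokens separately.

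If $y$ has no child, its factor sums to $1$ by Lemma 1(1). If it has a parent $x$ of level $s$ and a child $z$ of level $t'$, then Lemma 1(3) gives
$$\sum_{y\in X_t}\frac{p_{s,t}(x,y)}{|X_t|}\cdot\frac{p_{t,t'}(y,z)}{|X_{t'}|}=\frac1{|X_{t'}|}.$$
If it has a child but no parent, Lemma 1(1) gives the same value. In $G-e$, the token $z$ has no parent, by (O1), so its factor there is exactly $1/|X_{t'}|$. All other factors are unchanged. Thus $\xi$ has the same probability in both networks. ∎

A deviating agent can of course stall its own meetings. The theorem shows that it learns nothing about the network by doing so.

#### 3.3.3 Decision Privacy

Decisions on neighboring links are necessarily correlated. At the cost of extra slots, we can prevent them from being discovered.

**Theorem 3.** *Fix $L\ge1$. Suppose that, when a link closes, its first participant also sends on it a uniform element of $[L]$, which is appended to the slot. This multiplies the number of slots by $L$ and preserves correctness and Theorem 2. A coalition with no participant in a link $e$ guesses the slot of $e$ with probability at most $1/L$.*

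*Proof.* Distinct slots remain distinct. No message outside $e$ depends on the element appended to $e$. That element is therefore independent of the coalition's view, and in the proof of Theorem 2 it contributes a factor that sums to $1$. ∎

This bounds the chance of guessing a decision. It does not say that the view reveals no more about neighboring decisions than the coalition's outputs do.

## 4. Token-Color: Perfect Privacy for Graph Coloring

A schedule of the edges can be turned into a coloring of the vertices without further communication.

### 4.1 Overview of the Algorithm

Let $K=4096\Delta^2$, the number of slots in Theorem 1 for $k=2$, and let $q=\lceil\Delta2^\Delta\ln(2K)\rceil$. Fix a public $q\times K$ binary matrix in which every pattern on any set of at most $\Delta$ columns occurs in some row.

Such a matrix exists by a standard argument (see Kleitman & Spencer, 1973). There are at most $(2K)^\Delta$ patterns on $\Delta$ columns. A random matrix misses each one with probability $(1-2^{-\Delta})^q<(2K)^{-\Delta}$.

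In *Token-Color*, the agents first run Token-Schedule and regard each slot as a column. An agent then outputs the first row that has a $0$ in the slot of every link where it has position $1$, and a $1$ in the slot of every link where it has position $2$.

### 4.2 Algorithm Properties

**Theorem 4.** *Token-Color solves coloring with $\lceil\Delta2^\Delta\ln(8192\Delta^2)\rceil$ colors. It has the communication cost of Theorem 1 and the privacy guarantee of Theorem 2.*

*Proof.* An agent's links have distinct slots, so the required row exists. The rows of two neighbors differ in the column of their common link. The messages are those of Token-Schedule. ∎

As in Theorem 3, each agent can append a private uniform element of $[L]$ to its color. Nobody else can then guess that color with probability above $1/L$.

## 5. Lower Bounds

We now show that domains of about these sizes are necessary, whatever the running time and message length.

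### 5.1 Two Facts about Transcripts

Fix an algorithm that halts with probability one. There are countably many finite transcripts. Let $P_G$ denote the joint distribution of the transcripts in $G$.

Consider an agent $u$ with given initial knowledge, and transcripts $x$ for its links. Suppose that $u$ is fed the messages addressed to it in $x$. Its *weight* $w_u(x;o)$ is the probability that it sends exactly the messages attributed to it in $x$ and halts with output $o$. Put $w_u(x)=\sum_ow_u(x;o)$. Weights depend on the network only through the initial knowledge of $u$.

The first fact is the usual rectangle property of communication protocols.

**Lemma 2.** *The probability of transcripts $x$ and outputs $(o_u)$ is $\prod_uw_u(x;o_u)$. In particular, $P_G(x)=\prod_uw_u(x)$.*

*Proof.* By induction on the rounds, this outcome occurs exactly when each agent's randomness is consistent with it. These events are independent. ∎

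Call a network *linear* if any two links share at most one agent. Simple graphs are linear.

**Lemma 3.** *Suppose that the algorithm is perfectly private, $G$ is linear and $F\subseteq G$. Then the marginal of $P_G$ on $F$ is $P_F$.*

*Proof.* It suffices to delete one link $e$. Let $S$ consist of all agents not participating in $e$. Their initial knowledge is the same in $G$ and $G-e$. By linearity, every message on another link is sent or received by a member of $S$. Those transcripts are thus part of the view of $S$. ∎

### 5.2 Meeting Scheduling

**Theorem 5.** *Every perfectly private algorithm that solves scheduling with $q$ slots has $q\ge\Delta^k$.*

The proof shows that each agent has, for each slot, a unit budget to divide among its links. A link obtains the slot with probability at most the product of its participants' shares.

*Proof.* Let $N>kq\Delta$. Take one potential link for each point of $[N]^k$. Its participants are the $k$ axis-parallel lines through that point, regarded as agents. A *star at $u$* is a set of at most $\Delta$ potential links containing $u$.

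Two potential links share at most one agent. Moreover, if $e'$ and $e''$ meet a third link $e$ in different agents, then $e'$ and $e''$ are disjoint, because their points differ in two coordinates.

Write $\pi_e=P_{\{e\}}$, with support $\Omega_e$ and expectation $\mathbb E_e$. For a star $A$, Lemma 3 shows that $P_A$ is supported on $\prod_{e\in A}\Omega_e$. On this set define
$$D_A(x)=\frac{P_A(x)}{\prod_{e\in A}\pi_e(x_e)}.$$
Then $D_\emptyset=D_{\{e\}}=1$. By Lemma 3,
$$\text{averaging }D_A\text{ over }x_e\sim\pi_e\text{ gives }D_{A-e}.\tag{1}$$
Let $\mathcal F_{u,e}$ be the linear span of the functions $x\mapsto D_A(x,y)$ on $\Omega_e$. Here $A$ ranges over the stars at $u$ containing $e$, and $y$ over the transcripts on $A-e$. These functions are nonnegative and integrable, and they include the constant $1$.

**Step 1: the participants' functions are uncorrelated.** We claim that
$$\mathbb E_e\prod_{\alpha=1}^kf_\alpha=\prod_{\alpha=1}^k\mathbb E_ef_\alpha\qquad\text{whenever }f_\alpha\in\mathcal F_{e_\alpha,e}.\tag{2}$$
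By multilinearity, we may take $f_\alpha(x)=P_{A_\alpha}(x,y_\alpha)/\pi_e(x)$, where $A_\alpha$ is a star at $e_\alpha$ containing $e$. In the network $G=\bigcup_\alpha A_\alpha$, every agent outside $e$ has exactly one link. Lemma 2 gives
$$\prod_\alpha P_{A_\alpha}(x,y_\alpha)=P_G(x,y_1,\dots,y_k)\,\pi_e(x)^{k-1}.$$
Indeed, both sides contain each agent's weight in $G$ once, and each participant's weight in $\{e\}$ a further $k-1$ times.

By Lemma 3, the transcript of $e$ in $G$ lies in $\Omega_e$, and the left side of (2) equals $P_{G-e}(y_1,\dots,y_k)$. The networks $A_\alpha-e$ are disjoint. This probability is therefore $\prod_\alpha P_{A_\alpha-e}(y_\alpha)$, which is the right side of (2).

**Step 2: shares.** Fix $\varepsilon>0$. For every $x\in\Omega_e$, there is a slot that the participants output with positive probability given $x$ in the network $\{e\}$. We can thus choose disjoint *finite* sets $M_{e,c}\subseteq\Omega_e$, for $c\in[q]$, such that $c$ is such a slot for each $x\in M_{e,c}$, and
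$$\sum_c\pi_e(M_{e,c})\ge1-\varepsilon.$$
Define the share
$$a(u,e,c)=\inf\{\mathbb E_ef:\ f\in\mathcal F_{u,e},\ f\ge\mathbf 1_{M_{e,c}}\}.$$
A product of functions that dominate an indicator also dominates it. Hence (2) gives
$$\pi_e(M_{e,c})\le\prod_{\alpha=1}^ka(e_\alpha,e,c).\tag{3}$$

**Step 3: budgets.** We claim that every star $A=\{e^1,\dots,e^d\}$ at $u$ and every slot $c$ satisfy
$$\sum_{i=1}^da(u,e^i,c)\le1.\tag{4}$$
Abbreviate $M_i=M_{e^i,c}$ and $\mathcal F_i=\mathcal F_{u,e^i}$. Put $g_i(x)=D_A(x)\,\mathbf 1[x_i\in M_i]$.

First, $\sum_ig_i\le D_A$. Otherwise, some $x$ of positive probability has $x_i\in M_i$ and $x_j\in M_j$ with $i\ne j$. Take a participant other than $u$ in each of these two links. Each has the same initial knowledge as in its single-link network. By Lemma 2, both output $c$ with positive probability, which contradicts correctness.

Next, consider the vector space of functions $g$ on $\Omega_{e^i}$ such that $|g|\le f$ for some $f\in\mathcal F_i$. It contains $\mathcal F_i$ and all bounded functions. On this space,
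$$\nu(g)=\inf\{\mathbb E_{e^i}f:\ f\in\mathcal F_i,\ f\ge g\}$$
is finite and sublinear. The Hahn–Banach theorem gives a linear functional $\lambda_i\le\nu$ with
$$\lambda_i(\mathbf 1_{M_i})=\nu(\mathbf 1_{M_i})=a(u,e^i,c).$$
Applying $\lambda_i\le\nu$ to nonpositive functions shows that $\lambda_i$ is positive. Applying it to $\pm f$ shows that $\lambda_i=\mathbb E_{e^i}$ on $\mathcal F_i$.

For $0\le g\le D_A$, define $Q(g)$ by applying $\lambda_1$ in the variable $x_1$, then $\lambda_2$ in $x_2$, and so on. By (1), the result of $i$ steps lies between $0$ and $D_{\{e^{i+1},\dots,e^d\}}$, so the next step is defined. The map $Q$ is additive and monotone, and $Q(D_A)=1$. Consequently $\sum_iQ(g_i)\le1$.

It remains to compute $Q(g_i)$. The first $i$ steps turn $g_i$ into the finite sum
$$\sum_{x\in M_i}\lambda_i(\mathbf 1_{\{x\}})\,D_{\{e^i,\dots,e^d\}}(x,x_{i+1},\dots,x_d).$$
By (1), the remaining steps reduce each density to $D_{\{e^i\}}=1$. Thus $Q(g_i)=\lambda_i(\mathbf 1_{M_i})$, which proves (4).

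**Step 4: counting.** By (4), for each agent $u$ and slot $c$, fewer than $\Delta$ potential links have $a(u,e,c)>1/\Delta$. There are $kN^{k-1}$ agents, and $kN^{k-1}q\Delta<N^k$. So some link $e$ has all its shares at most $1/\Delta$. Summing (3) over $c$ gives $1-\varepsilon\le q\Delta^{-k}$. Let $\varepsilon$ tend to $0$. ∎

### 5.3 Graph Coloring

**Theorem 6.** *Every perfectly private algorithm that solves coloring with $q$ colors has $q\ge2^\Delta$.*

The idea is that two neighbors with the same remaining colors must split them. Privacy ensures that this can happen once for each of an agent's links.

*Proof.* Let $H$ be a finite triangle-free graph with chromatic number greater than $2^q\Delta^2$ (Mycielski, 1955). Regard its vertices as agents and its edges as potential links. A star at $u$ is a set of at most $\Delta$ edges of $H$ containing $u$.

Let $A$ be a star at $u$, and let $P_A(x)>0$. The *list* $\Lambda(u,A,x)$ contains color $c$ if, for some star $A'\supseteq A$ at $u$, the following has positive probability in $A'$: the transcripts on $A$ are $x$, and $u$ outputs $c$. Lists are nonempty, and they can only shrink when $A$ and $x$ are extended.

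Call $u$ *$j$-narrow* if it has a list of size at most $q/2^j$ for some star of $j$ links. Every vertex is $0$-narrow. It suffices to find a $\Delta$-narrow vertex.

**Splitting a list.** Let $j<\Delta$. Suppose that $(A,x)$ and $(B,y)$ show that $u$ and $v$ are $j$-narrow, with the same list $\Lambda$. Suppose also that $e=uv$ is an edge of $H$ outside $A\cup B$. We claim that $u$ or $v$ is $(j+1)$-narrow.

The two stars are vertex-disjoint, since $H$ has no triangle. By Lemma 3, the pair $(x,y)$ has probability $P_A(x)P_B(y)>0$ in $A\cup B\cup\{e\}$. Choose a transcript $\tau$ for $e$ that occurs together with it. By Lemma 3 again, the lists
$$\Lambda(u,A+e,(x,\tau))\quad\text{and}\quad\Lambda(v,B+e,(y,\tau))$$
are defined. Both are contained in $\Lambda$.

Suppose that they share a color $c$, witnessed by executions in stars $A'$ and $B'$. These stars share only the link $e$ and its endpoints, and both executions have transcript $\tau$ on $e$. Combine the transcripts in the network $A'\cup B'$. Take the weight of $u$ and its other neighbors from the first execution, and that of $v$ and its other neighbors from the second. All these weights are positive. By Lemma 2, $u$ and $v$ both output $c$ with positive probability, a contradiction.

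The two lists are therefore disjoint, and one has size at most $|\Lambda|/2$. This proves the claim.

**Finding a narrow vertex.** For $0\le j<\Delta$, let $Z_j$ consist of the vertices that are $j$-narrow but not $(j+1)$-narrow. Choose a witness for each vertex of $Z_j$, and divide $Z_j$ into at most $2^q$ parts according to the witness's list.

By the claim, every edge inside a part belongs to the chosen star of one of its endpoints. Any $m$ vertices of a part thus span at most $jm$ edges, so the part is $(2j+1)$-colorable. If no vertex were $\Delta$-narrow, the sets $Z_j$ would cover $H$. Its chromatic number would then be at most $2^q\sum_{j<\Delta}(2j+1)=2^q\Delta^2$, a contradiction. ∎

This bound depends on correctness with probability one. Suppose that each agent marks each color with probability $1/(\Delta+1)$, sends its marks to its neighbors, and takes a color that it marked and they did not. This is perfectly private, and each agent fails with probability at most $\exp(-q/(3\Delta+3))$. For fixed $q$, however, it is likely to fail somewhere in a large connected network.

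## 6. General DisCSPs: Trading off Privacy Radius for Domain Size

We now let $k=2$ and consider any class of simple graphs with labels and private inputs, each with a set of acceptable joint outputs. Labels, inputs and outputs are finite strings. The following notion is the constant-range case of the SLOCAL model of Ghaffari, Kuhn and Maus (2017).

**Definition 4 (Local greedy rule).** A *greedy rule of range $\rho\ge1$* is a deterministic rule, not necessarily efficient, that agents apply one at a time. An agent reads the initial knowledge of the agents within distance $\rho$, and any notes they have already left. It then chooses its output and leaves a note. The joint output must be acceptable for every network in the class and every order of the agents.

Coloring with $\Delta+1$ colors has such a rule, even when each agent has its own private list of $\Delta+1$ colors. So does two-party scheduling with $2\Delta+2B-1$ slots, when each agent privately excludes up to $B$ of them.

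**Theorem 7.** *A problem with a greedy rule of range $\rho$ is solved by an algorithm whose privacy radius depends only on $\Delta$ and $\rho$.*

*Proof.* Let $G'$ join the agents at distance at most $\rho$ in $G$, with each link ordered by names. Its degree is at most $\rho\Delta^\rho$. Each agent first collects the initial knowledge of its $G'$-neighbors. A round on $G'$ is then simulated in $\rho$ rounds on $G$, by flooding each message to distance $\rho$.

The agents run Token-Color on $G'$, with a number $q$ of colors that depends only on $\Delta$ and $\rho$. Each agent announces its color to its $G'$-neighbors. It waits for all their colors, and for the notes of those with smaller colors. It then applies the greedy rule and announces its own note. It continues to relay messages until the end of the simulated round in which it has the notes of all its $G'$-neighbors.

All agents halt with probability one. The outputs are those of the greedy rule applied in order of increasing color, so they are acceptable.

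By induction on $c$, the content and time of the note of an agent of color $c$ are determined by the initial knowledge and Token-Color views of the agents within distance $c\rho$. The view of a coalition $S$ is therefore a function of these data for the set $S'$ of agents within distance $(q+1)\rho$ of $S$. By Theorem 4, the distribution of the Token-Color view of $S'$ depends only on its links in $G'$. These are determined by the initial knowledge within distance $(q+2)\rho$ of $S$. ∎

**Theorem 8.** *Suppose that the class is closed under deleting links. If the problem is solved by a perfectly private algorithm, then it has a greedy rule of range $2$.*

*Proof.* The rule assigns transcripts to links and records them in the notes. Let $F$ be the set of links treated so far, and $x$ their transcripts. We maintain that every agent has positive weight in the network restricted to $F$. By Lemma 2, this is equivalent to $P_F(x)>0$. It holds when $F$ is empty.

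On its turn, agent $u$ treats its remaining links one at a time. For such a link $e=uv$, Lemma 3 gives a transcript $\tau$ with $P_{F+e}(x,\tau)>0$. In particular, some $\tau$ gives both $u$ and $v$ positive weight in $F+e$. The rule takes the first such $\tau$. This choice uses only information within distance $2$ of $u$, and it changes no other agent's weight.

Once all its links are treated, $u$ outputs the first $o$ with $w_u(x;o)>0$. By Lemma 2, the final joint output has positive probability under the algorithm. It is therefore acceptable. ∎

## 7. Conclusion

We have shown that agents in a synchronous, bounded-degree network can schedule meetings and choose colors without cryptography, while revealing nothing new about the network to any coalition. For algorithms that are correct with probability one, the price is $\Theta_k(\Delta^k)$ slots for scheduling and $2^{\Delta+O(\log\Delta)}$ colors for coloring. The usual greedy domain sizes suffice if honest but curious agents may learn about the problem within a constant distance.

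Our constants are large, and we make no claim of practical efficiency. For two-party meetings, the optimal number of slots lies between $\Delta^2$ and $4096\Delta^2$, and it would be useful to narrow this gap. We also leave open the case of asynchronous networks, and whether every problem solvable with a bounded privacy radius has a local greedy rule.

## Appendix A. Construction of the Tokens

Forbidding equal shades creates a correlation between parent and child. An extra block of bits can prevent this correlation from reaching the grandchild, but creates a smaller one in a space of higher dimension. The next block cancels that one, and so on. The last correlation is absorbed by a block that the child has and the parent lacks.

Cancellation across blocks of growing dimension is the idea behind the counterexamples of Enflo (1973) and Davie (1973) to the approximation problem for Banach spaces. We adapt that idea, and use none of their results.

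*Proof of Lemma 1.* Let $\delta_w$ denote the standard basis vector indexed by a bit string $w$. For a string $w$ of length $4j+1$, define the signed basis vector
$$[\![w]\!]=(-1)^{w_{4j+1}}\,\delta_{w_1\dots w_{4j}}\in\mathbb R^{16^j}.$$
Let $W_j$ be the normalized Walsh–Hadamard matrix of order $16^j$. It is orthogonal, and its entries are $\pm4^{-j}$.

Write a token in $X_t$ as $(b,a,\zeta)$, where $b\in\{0,1\}$, $a\in\{0,1\}^5$ and $\zeta\in\{0,1\}^{4t+1}$. Its shade is $(b,a)$. Associate with it the vectors
$$\sigma=[\![a]\!],\qquad\varphi_0=1,\qquad\varphi_j=[\![\zeta_1\dots\zeta_{4j+1}]\!]\quad(1\le j\le t),$$
$$\psi_j=W_j(\sigma\otimes\varphi_{j-1})\quad(1\le j\le t+1).$$
In $\mathbb R^{16^j}\otimes\mathbb R^2$, put
$$\Phi_j=\varphi_j\otimes\delta_{1-b}\quad(1\le j\le t),\qquad\Phi_{t+1}=0,\qquad\Psi_j=\psi_j\otimes\delta_b\quad(1\le j\le t+1).$$
For $x\in X_s$ and $y\in X_t$ with $s<t$, define
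$$p_{s,t}(x,y)=1+\sum_{j=1}^{s+1}\big\langle\Phi_j(x)+\Psi_j(x),\ \Phi_j(y)-\Psi_j(y)\big\rangle.\tag{5}$$

**Tokens with different bits $b$.** Only the mixed inner products survive, so
$$p_{s,t}(x,y)=1+\sum_{j=1}^{s+1}\langle\psi_j(x),\varphi_j(y)\rangle-\sum_{j=1}^{s}\langle\varphi_j(x),\psi_j(y)\rangle.$$
Each inner product is, up to sign, an entry of $W_j$. Since $2\sum_{j\ge1}4^{-j}=2/3$, the value lies between $1/3$ and $5/3$.

**Tokens with the same bit $b$.** The mixed inner products vanish. Since $W_j$ is orthogonal,
$$p_{s,t}(x,y)=\big(1-\langle\sigma(x),\sigma(y)\rangle\big)\sum_{j=0}^s\langle\varphi_j(x),\varphi_j(y)\rangle.$$
The first factor lies in $\{0,1,2\}$, and it is $0$ when the shades are equal. This proves property (2).

In the sum, the term $j=0$ equals $1$, and the other terms lie in $\{-1,0,1\}$. Term $j\ge1$ equals $-1$ only if the two strings $\zeta$ first differ at position $4j+1$. This happens for at most one $j$. Hence $0\le p_{s,t}\le2(s+1)$.

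In both cases the formula can be evaluated in time polynomial in $t$, because the sign of a Walsh–Hadamard entry is a parity of bits.

**First moments.** Flipping $a_5$ negates every $\Psi_j$, and flipping $\zeta_{4j+1}$ negates $\Phi_j$. All these vectors therefore have mean zero, and (5) gives property (1).

**Second moments.** Let $y$ be uniform in $X_s$, and let $1\le j\le s$ and $1\le l\le s+1$.

- Flipping $a_5$ negates each $\Psi$ and fixes each $\Phi$. Hence $\mathbb E\,\Phi_j\Psi_l^{\mathsf T}=\mathbb E\,\Psi_j\Phi_l^{\mathsf T}=0$.
- For $m\ge1$, flipping $\zeta_{4m+1}$ negates $\varphi_m$ and fixes $\varphi_0,\dots,\varphi_{m-1}$. Suppose that $j\ne l$. Taking $m=\max(j,l)-1$ gives $\mathbb E\,\Psi_j\Psi_l^{\mathsf T}=0$. Taking $m=\max(j,l)$ gives $\mathbb E\,\Phi_j\Phi_l^{\mathsf T}=0$, which is trivial if $l=s+1$.
- Both $\varphi_j$ and $\sigma\otimes\varphi_{j-1}$ are signed basis vectors with uniformly distributed indices, independent of $b$. Since $W_j$ is orthogonal, $\mathbb E\,\Phi_j\Phi_j^{\mathsf T}=\mathbb E\,\Psi_j\Psi_j^{\mathsf T}=I/(2\cdot16^j)$.

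Together these give
$$\mathbb E\,(\Phi_j-\Psi_j)(\Phi_l+\Psi_l)^{\mathsf T}=0\qquad(j\le s,\ l\le s+1).\tag{6}$$

Now let $r<s<t$. By (5), $p_{r,s}(x,y)-1$ is a linear function of the vectors $\Phi_j(y)-\Psi_j(y)$ with $j\le r+1\le s$. Likewise, $p_{s,t}(y,z)-1$ is a linear function of the vectors $\Phi_l(y)+\Psi_l(y)$ with $l\le s+1$. Both functions have mean zero, and their product has mean zero by (6). This proves property (3). ∎

## References

Akavia, A., LaVigne, R., & Moran, T. (2020). Topology-hiding computation on all graphs. *Journal of Cryptology*, 33.

Akbari, A., Coiteux-Roy, X., d'Amore, F., Le Gall, F., Lievonen, H., Melnyk, D., Modanese, A., Pai, S., Renou, M.-O., Rozhoň, V., & Suomela, J. (2025). Online locality meets distributed quantum computing. *STOC*. arXiv:2403.01903.

Ball, M., Boyle, E., Cohen, R., Malkin, T., & Moran, T. (2019). Is information-theoretic topology-hiding computation possible? *TCC*.

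Barenboim, L., & Levin, H. (2020). Secured distributed algorithms without hardness assumptions. arXiv:2011.07863.

Davie, A. M. (1973). The approximation problem for Banach spaces. *Bulletin of the London Mathematical Society*, 5.

Enflo, P. (1973). A counterexample to the approximation problem in Banach spaces. *Acta Mathematica*, 130.

Flin, M., Li, L., & Suomela, J. (2026). Quantum advantage for distributed symmetry breaking. arXiv:2609.26788.

Ghaffari, M., Kuhn, F., & Maus, Y. (2017). On the complexity of local distributed graph problems. *STOC*.

Holroyd, A. E., Hutchcroft, T., & Levy, A. (2020). Mallows permutations and finite dependence. *Annals of Probability*, 48.

Holroyd, A. E., & Liggett, T. M. (2016). Finitely dependent coloring. *Forum of Mathematics, Pi*, 4.

Kleitman, D. J., & Spencer, J. (1973). Families of $k$-independent sets. *Discrete Mathematics*, 6.

Kuhn, F. (2009). Weak graph colorings: Distributed algorithms and applications. *SPAA*.

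Léauté, T., & Faltings, B. (2013). Protecting privacy through distributed computation in multi-agent decision making. *Journal of Artificial Intelligence Research*, 47, 649–695.

Linial, N. (1992). Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21.

Moran, T., Orlov, I., & Richelson, S. (2015). Topology-hiding computation. *TCC*.

Mycielski, J. (1955). Sur le coloriage des graphes. *Colloquium Mathematicum*, 3.

Naor, M. (1991). A lower bound on probabilistic algorithms for distributive ring coloring. *SIAM Journal on Discrete Mathematics*, 4.

Parter, M., & Yogev, E. (2019). Distributed algorithms made secure: A graph theoretic approach. *SODA*.

Tassa, T., Grinshpoun, T., & Yanai, A. (2019). A privacy preserving collusion secure DCOP algorithm. *IJCAI*, 4774–4780.

Timár, Á. (2024). Finitely dependent random colorings of bounded degree graphs. arXiv:2402.17068.
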